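# Unwinding-Free Global Attitude Synchronization Under Switching Directed Topologies: An Exact Criterion for Uniform Convergence, With and Without Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global attitude synchronization is studied for kinematic rigid bodies whose links switch within a given digraph, under uniform quasi-strong connectivity and bounded delays. The bodies have distinct indices and a common clock, measure without noise, and can relay data. The global protocol of Zhang, Meng and Zhang needs a common inertial frame and can unwind. We first show that the same control law, applied in an elected frame, synchronizes all initial attitudes with neither drawback, at a speed that may depend on the signal and the initial attitudes. The main result determines when convergence can be made uniform in the signal. It covers every quasi-strongly connected digraph, with zero or positive delay bound, provided that the connectivity window is long compared with the activity time required of a link. If the digraph has no *core*, an obstruction recognizable in polynomial time, then a protocol designed for that digraph achieves uniform global exponential synchronization from relative attitudes. If it has a core, then every deterministic protocol that synchronizes globally and uniformly in the signal both needs a common frame and unwinds.

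## I. Introduction

Spacecraft formations and teams of aerial robots often have to reach a common orientation by exchanging information with neighbors. Unit quaternions describe every orientation without singularities, but each orientation has two of them. A quaternion protocol must therefore choose signs, and its global behavior depends on that choice.

Zhang, Meng and Zhang [1] choose all initial quaternions in one half of the three-sphere. They prove that the protocol based on multiplicative quaternion errors then synchronizes all initial attitudes if and only if the fixed topology is quasi-strongly connected. They leave switching topologies for future work. Their sign convention has two costs. It requires a common inertial frame, and it causes unwinding: two almost aligned bodies may move a half-turn apart before they synchronize.

Several results address parts of this problem. Convergence inside an open hemisphere under uniformly quasi-strongly connected switching is proved in [2]. With arbitrary signs, convergence is almost global on connected undirected graphs [3], whereas a discrete-time analogue on spheres can fail on strongly connected digraphs [4]. Auxiliary variables give almost global synchronization under directed switching [5]. Hybrid feedback gives globally asymptotically stable synchronization from relative attitudes on fixed undirected trees [6].

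Related obstructions are known in distributed computing. The fundamental group governs wait-free loop agreement [7], and three or more processes cannot reach wait-free approximate agreement on a cycle of length at least four [8], [9]; see [10] for general complexes. In those works the graph is the space of values, not the communication network. Set agreement on networks with a bounded number of message losses per round is characterized in [11]. These results do not decide on which digraphs the two costs in [1] can be avoided. Nor do they cover the delay-free links of [1], over which information is relayed instantaneously.

The contributions of this paper are as follows. Both concern uniformly quasi-strongly connected switching with delays bounded by some $h\geq0$. The protocols we construct use distinct indices, a common clock, exact measurements and relayed data.

1) The control law of [1], applied in an elected frame, synchronizes all initial attitudes from relative measurements and without unwinding (Theorem 1). No knowledge of the network is needed. The election adapts the MinMax method of [12].

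2) We determine exactly which digraphs allow convergence that is also uniform in the switching signal, assuming a sufficiently long connectivity window (Theorem 2). Without a core, there is a global exponential estimate. With a core, neither cost in [1] can be removed by a deterministic protocol that converges uniformly, even if the other cost is accepted.

3) The criterion includes the delay-free case, whose answer differs from that for every positive delay bound. For example, a delay-free network with bidirectional available links has no core exactly when each of its blocks is an edge, a triangle or a four-cycle.

Section II collects preliminaries, and Section III formulates the problem. Section IV treats individual switching signals, and Section V treats uniform synchronization. Examples and conclusions follow in Sections VI and VII.

*Notations:* $\mathbb S^3$ is the group of unit quaternions, with product $\otimes$ and identity $\mathbf 1$. The Euclidean norm is $\|\cdot\|$. For $R,R'\in\mathrm{SO}(3)$, the distance $\theta(R,R')\in[0,\pi]$ is the rotation angle of $R^{\mathrm T}R'$. Deletion of nodes or edges from a graph is written with a minus sign.

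## II. Preliminaries

### A. Graph theory

The available links form a loopless digraph $\mathscr G=\{\mathscr N,\mathscr E\}$ with $\mathscr N=\{1,\dots,N\}$. A link $(j,i)$ carries information from its *tail* $j$ to its *head* $i$. A digraph is *quasi-strongly connected* (QSC) if it has a *root*, that is, a node with paths to all others. It fails to be QSC exactly when it has at least two *source components*, which are strong components entered by no edge.

Unless stated otherwise, $\mathscr G$ is QSC. Its roots induce a strongly connected graph $\mathscr G^{\mathrm r}=\{\mathscr N^{\mathrm r},\mathscr E^{\mathrm r}\}$, which no link enters from outside.

Fix $T\geq\delta>0$ and $h\geq0$. A *signal* consists of right-continuous, piecewise constant weights $a_{ij}(t)\in[0,1]$ and delays $d_{ij}(t)\in[0,h]$, where $a_{ij}(t)=0$ if $(j,i)\notin\mathscr E$ or $t<0$. It is *admissible* if, for every $t\geq0$, the links satisfying

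$$\int_t^{t+T}a_{ij}(s)\,\mathrm ds\geq\delta \tag{1}$$

form a QSC graph on $\mathscr N$. This is the usual integral form of uniform quasi-strong connectivity; compare [13].

Let $\preceq$ be the smallest transitive relation such that

- $(i,s)\preceq(i,t)$ whenever $s\leq t$;
- $(j,t-d_{ij}(t))\preceq(i,t)$ whenever $a_{ij}(t)>0$.

We say that $i$ *hears* $j$ during $[s,t]$ if $(j,s)\preceq(i,t)$. A *round* is an interval $[s,s+W]$ with $s\geq0$ and $W=N^2(T+h)$. The next fact is standard; compare [14].

**Lemma 1.** *Under an admissible signal, in each round some node of $\mathscr N^{\mathrm r}$ is heard by every node.*

*Proof.* Divide the round into $N^2$ pieces of length $T+h$. Associate with each piece the graph (1) of its last $T$ time units. Some $b\in\mathscr N^{\mathrm r}$ is a root of at least $N$ of these graphs.

Consider the set of nodes that have heard $b$ by the beginning of such a piece. Unless this set is $\mathscr N$, a link of the associated graph leaves it. That link is active at a time $t$ for which $t-d_{ij}(t)$ lies in the piece. Hence the set grows during the piece. □

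### B. Attitude kinematics

Body $i$ has attitude $R_i(t)\in\mathrm{SO}(3)$, with $R_i(t)=R_i(0)$ for $t<0$. In any fixed reference frame, a continuous quaternion $\boldsymbol Q_i=[\varepsilon_i,\boldsymbol q_i^{\mathrm T}]^{\mathrm T}$ of this attitude satisfies

$$\dot{\boldsymbol Q}_i=\tfrac12\boldsymbol Q_i\otimes[0,\boldsymbol\omega_i^{\mathrm T}]^{\mathrm T}, \tag{2}$$

where the body angular velocity $\boldsymbol\omega_i$ is the input. Disagreement is measured by

$$D(t)=\max_{i,j}\theta(R_i(t),R_j(t)).$$

For quaternions in the same frame, $\theta(R_i,R_j)=2\arccos|\boldsymbol Q_i^{\mathrm T}\boldsymbol Q_j|\leq\pi\|\boldsymbol Q_i-\boldsymbol Q_j\|$.

## III. Problem formulation

With switching and delays, the multiplicative errors and the control law of [1] are

$$[\varepsilon_{i,j},\boldsymbol q_{i,j}^{\mathrm T}]^{\mathrm T}=\boldsymbol Q_j^{-1}(t-d_{ij}(t))\otimes\boldsymbol Q_i(t),\qquad \boldsymbol\omega_i=-\sum_j a_{ij}(t)\boldsymbol q_{i,j}. \tag{3}$$

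Substitution into (2) gives

$$\dot{\boldsymbol Q}_i=\frac12\sum_j a_{ij}\big(\boldsymbol Q_j(t-d_{ij})-\varepsilon_{i,j}\boldsymbol Q_i\big). \tag{4}$$

Let $\mathbb S^3_+$ consist of the unit quaternions for which the first nonzero entry of $(\varepsilon,q^{(3)},q^{(2)},q^{(1)})$ is positive. Every attitude has exactly one quaternion in $\mathbb S^3_+$. This is the sign convention of [1].

To state impossibility results, we need a general notion of protocol. The *record* of body $i$ at time $t$ consists of all pairs $(j,s)\preceq(i,t)$, each with $R_j(0)$ and the weights and delays of the links entering $j$ at time $s$. A *protocol* is any deterministic rule producing continuous attitude trajectories from the given initial attitudes, such that $R_i(t)$ is a function of this record. It may depend on $\mathscr G,T,\delta,h$. This includes distributed laws with memory, jumps, absolute measurements and unlimited messages, provided that their solutions are unique and exist for all time.

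**Definition 1.** A protocol is

- *frame-free* if replacing all $R_i(0)$ by $UR_i(0)$, for any $U\in\mathrm{SO}(3)$, replaces all $R_i(t)$ by $UR_i(t)$;
- *unwinding-free* if for every $\epsilon>0$ there is $\epsilon'>0$ such that $D(0)\leq\epsilon'$ implies $D(t)\leq\epsilon$ for all $t\geq0$ and all admissible signals;
- *uniformly synchronizing* if, for each choice of initial attitudes, the supremum of $D(t)$ over admissible signals tends to zero.

Every protocol that uses only relative attitudes is frame-free. Our protocols need only the matrices $R_k^{\mathrm T}(0)R_j(s)$ for bodies and times in the record. These are obtained by composing relative measurements along links and integrating the bodies' own angular velocities.

**Remark 1.** *The protocol of [1] is not unwinding-free. Let two linked bodies start at rotation angles $\pi-\epsilon$ and $\pi+\epsilon$ about one axis. Their quaternions in $\mathbb S^3_+$ are almost antipodal. Since their inner product tends to one, it vanishes at some time, and then $D=\pi$.*

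We next define the obstruction. A nonempty set $O\subseteq\mathscr N^{\mathrm r}$ is *gated* if, for each $z\in\mathscr N^{\mathrm r}$, all paths from $z$ to $O$ first meet $O$ at the same node. This node is the *gate* of $z$. Each node of $O$ is its own gate, and $\mathscr N^{\mathrm r}$ is gated.

The *reduced graph* $H$ of a gated set $O$ has node set $O$. It has an edge $(u,v)$, $u\ne v$, whenever $\mathscr G$ has a path from $u$ to $v$ with no interior node in $O$. Such a path *realizes* the edge, and its interior nodes have gate $v$. The graph $H$ is strongly connected.

If $h=0$, we call $\{u,v\}\subseteq O$ a *direct pair* when $(u,v)$ and $(v,u)$ are links and no other path realizes either edge. If $h>0$, there are no direct pairs.

**Definition 2.** A *core* is a gated set $O$ with $|O|\geq3$ for which none of the following holds.

- r1) There are $g\in O$ and a set $X\subseteq O\setminus\{g\}$, either a single node or a direct pair, such that every edge of $H$ leaving $X$ ends at $g$.
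- r2) There is $g\in O$ such that $H-g$ is disconnected when directions are ignored.
- r3) $O$ consists of two disjoint direct pairs $\{u,u'\}$ and $\{v,v'\}$, and every edge of $H$ between the two pairs lies within $\{u,v\}$ or within $\{u',v'\}$.

## IV. Synchronization under every admissible signal

In this section, the inertial frame of [1] is replaced by the initial frame of an elected body.

### A. Evolution of the quaternions in a hemisphere

The following lemma is a delayed form of the familiar reduction of hemisphere synchronization to linear consensus; compare [2].

**Lemma 2.** *Let (4) hold for $t\geq t_1\geq0$.*

*1) A closed convex cone containing all initial data, including the past values used in (4), contains the solution.*

*2) Suppose that the signal is admissible and that $\boldsymbol v^{\mathrm T}\boldsymbol Q_i\geq\kappa>0$ on $[t_1-h,t_1]$ for all $i$ and some $\boldsymbol v\in\mathbb S^3$. Let $\Delta$ be the diameter of these initial data. Then the quaternions have a common limit, and*

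$$\|\boldsymbol Q_i(t)-\boldsymbol Q_j(t)\|\leq Ce^{-\mu(t-t_1)}\Delta,$$

*where $C,\mu>0$ depend only on $N,T,\delta,h,\kappa$.*

*Proof. 1)* Regard the functions $\varepsilon_{i,j}$ as given. By variation of constants, (4) becomes a linear Volterra equation with nonnegative scalar coefficients. Its Picard iterates lie in the cone, and so does their limit.

*2)* Applying 1) to the cone $\{\boldsymbol Q:\boldsymbol v^{\mathrm T}\boldsymbol Q\geq\kappa\|\boldsymbol Q\|\}$ shows that the margin $\kappa$ persists. Each coordinate $y_i$ of $\boldsymbol Q_i/(\boldsymbol v^{\mathrm T}\boldsymbol Q_i)$ satisfies

$$\dot y_i=\sum_j b_{ij}\big(y_j(t-d_{ij})-y_i\big),\qquad b_{ij}=\frac{a_{ij}\,\boldsymbol v^{\mathrm T}\boldsymbol Q_j(t-d_{ij})}{2\,\boldsymbol v^{\mathrm T}\boldsymbol Q_i(t)}.$$

Here $b_{ij}\geq\kappa a_{ij}/2$ and $\sum_jb_{ij}\leq B:=N/(2\kappa)$.

Let $[y_-,y_+]$ be the smallest interval containing all $y_i$ on $[s-h,s]$. It contains all later values. Take the node $b$ from the proof of Lemma 1 for the round $[s,s+W]$. After a change of sign, we may assume $y_b(s)-y_-\geq(y_+-y_-)/2$. The functions $z_i=e^{B(t-s)}(y_i-y_-)$ satisfy

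$$\dot z_i\geq\sum_jb_{ij}z_j(t-d_{ij})\geq0.$$

In each piece whose graph has root $b$, a lower bound on $z$ therefore passes to a further node, losing at most the factor $\rho=\min\{1,\kappa\delta/2\}$. Thus, on $[s+W,s+W+h]$,

$$y_i-y_-\geq\tfrac12\rho^Ne^{-B(W+h)}(y_+-y_-)\quad\text{for all }i.$$

The nested intervals shrink by a fixed factor every $W+h$ time units. The projection is bi-Lipschitz on the cap $\boldsymbol v^{\mathrm T}\boldsymbol Q\geq\kappa$, which proves the claim. □

**Remark 2.** *Every finite subset of $\mathbb S^3_+$ lies in an open hemisphere: take $\boldsymbol v$ proportional to $[1,\epsilon^3,\epsilon^2,\epsilon]^{\mathrm T}$ with small $\epsilon>0$. By Lemma 2, the protocol of [1] is therefore uniformly synchronizing on every QSC digraph. Also, $\mathbb S^3_+$ is invariant, since it contains all unit vectors in the cone generated by finitely many of its elements.*

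### B. Election of a reference frame

Let $K_i(t)$ be the set of bodies heard by $i$ during $[0,t]$. At each integer time $n\geq0$, body $i$ computes

$$J_i(n)=\bigcap\big\{K_j(n/2): i\text{ hears }j\text{ during }[n/2,n]\big\}. \tag{5}$$

On $[n,n+1)$, its *label* is $\ell_i=\min J_i(n)$, or $i$ if this set is empty. For $t<0$, put $\ell_i=i$. This is a set-valued form of the MinMax rule with cut-off $n/2$ in [12].

**Lemma 3.** *Under an admissible signal, all labels are eventually equal and constant.*

*Proof.* The increasing sets $K_j(t)$ eventually equal their limits $K_j^\infty$. For large $n$, Lemma 1 gives a body $b$ heard by everyone during $[n/2,n]$. Then $b\in K_b^\infty\subseteq K_j^\infty$ for every $j$. Hence $J_i(n)=\bigcap_jK_j^\infty\neq\varnothing$ for every $i$. □

Whenever body $i$ adopts a label $k$, including its first label, it resets $\boldsymbol Q_i$ to the quaternion of $R_k^{\mathrm T}(0)R_i(t)$ in $\mathbb S^3_+$. It applies (3) to the neighbors that report the same label:

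$$\boldsymbol\omega_i(t)=-\sum_{j:\ \ell_j(t-d_{ij}(t))=\ell_i(t)}a_{ij}(t)\boldsymbol q_{i,j}(t). \tag{6}$$

**Theorem 1.** *The protocol (5)–(6) is frame-free and uses no knowledge of $\mathscr G,T,\delta,h$. For every admissible signal and all initial attitudes, the attitudes converge exponentially to a common limit, with constants that may depend on the signal and the initial attitudes. Moreover, $D(0)<\pi/2$ implies $D(t)\leq2D(0)$ for all $t\geq0$. On a fixed topology, the protocol synchronizes all initial attitudes if and only if the topology is QSC.*

*Proof.* Only relative attitudes enter the protocol, so it is frame-free.

Let $k$ be the final label. By Lemma 3, only finitely many resets occur. The quaternions with which bodies adopt $k$ lie in a cap $\boldsymbol v^{\mathrm T}\boldsymbol Q\geq\kappa>0$, by Remark 2. Part 1) of Lemma 2, applied between integer times, keeps all bodies with label $k$ in this cap. Eventually (6) coincides with (3), and part 2) gives exponential convergence.

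Suppose that $D(0)<\pi/2$. Choose inertial quaternions $\boldsymbol P_j$ of the initial attitudes in the cap $\mathscr B$ of angular radius $D(0)/2$ about $\boldsymbol P_1$. Any two points of $\mathscr B$ have positive inner product. Thus, if a body represented by $\boldsymbol P\in\mathscr B$ adopts label $j$, its reset value is $\boldsymbol P_j^{-1}\otimes\boldsymbol P$.

By Lemma 2 and induction over integer times, $\boldsymbol P_{\ell_i}\otimes\boldsymbol Q_i$ stays in $\mathscr B$. All attitudes consequently stay within $D(0)$ of $R_1(0)$, so $D(t)\leq2D(0)$.

Finally, a fixed QSC topology is admissible for suitable $T,\delta$. Any other fixed topology has two source components. If each starts synchronized, at two different attitudes, neither moves. □

## V. Uniform synchronization

The time needed for the election in Lemma 3 depends on the signal. We now determine when this dependence can be removed.

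### A. Networks without a core

We first reduce the number of distinct attitudes to two and then apply (3). The same two-stage plan is used for agreement on graphs under crash faults in [9]. The task here is to carry out the first stage on a switching digraph.

**Lemma 4.** *Suppose that there is no core. Let $O$ be gated, and let each of its nodes hold a token. There is a procedure that only copies tokens and, under every admissible signal, leaves at most two distinct tokens in $O$ after at most $2|O|$ rounds.*

*Proof.* In each round some node of $O$, called a *speaker*, is heard by all of $O$: take the gate of the node given by Lemma 1. Also, a chain of transmissions between nodes of $O$ visits $O$ along a walk in $H$, and its recipient hears every node of that walk. Tokens are read at the beginning of a round and updated at its end.

A direct pair $\{u,u'\}$ can hold the following *contest*, analogous to two-process consensus by test-and-set [15]. Let $t_u$ be the first time in the round at which $(u',u)$ is active, with $t_u=\infty$ if there is none. Define $t_{u'}$ likewise. The node with the larger time wins, and ties go to the smaller index.

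A node with a finite time knows the winner at that time, because $h=0$, and selects the winner's token. A node with an infinite time selects its own token. Thus both select the winning token whenever at least one of the two links is active during the round.

We use induction on $|O|$. The case $|O|\leq2$ is trivial. Otherwise one of r1)–r3) holds.

***Part 1: r1) holds.*** The set $O'=O\setminus X$ is gated, because paths from $X$ first meet it at $g$. Apply the induction hypothesis to $O'$. In one further round:

- a node of $O'$ that hears $g$ copies the token of $g$;
- a node of $X$ that hears some node of $O'$ copies the token of one such node.

If all nodes of $X$ hear $O'$, at most two tokens remain. Otherwise the speaker lies in $X$. Then all of $O'$ hears $g$ and holds a single token. This settles the case $|X|=1$.

If $X$ is a direct pair, use another round. A node of $X$ that hears $O'$ in this round copies a current token of $O'$. Otherwise it takes its selection in the contest. The number of distinct tokens cannot increase, so consider the case in which $O'$ holds a single token. If a node of $X$ hears $O'$, at most two tokens remain. If neither does, one hears the other through their direct link, and they select the same token.

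***Part 2: r2) holds.*** Write $O=O_1\cup O_2$, where both sets are smaller than $O$, their intersection is $\{g\}$, and no edge of $H$ joins $O_1\setminus\{g\}$ and $O_2\setminus\{g\}$. Both sets are gated. Run their procedures in parallel, so that $g$ obtains tokens $\lambda_1$ and $\lambda_2$.

Use two further rounds. A node that does not hear $g$ during their union keeps its token. Any other node takes $\lambda_1$ if, in the second round, it hears a node of $O_1$ that did not hear $g$ in the first. Otherwise it takes $\lambda_2$. There are three cases.

- If everyone hears $g$, only $\lambda_1$ and $\lambda_2$ remain.
- If a node of $O_1$ does not hear $g$, the second speaker lies in $O_1$ and did not hear $g$ in the first round. All of $O_2$ hears $g$, and everyone who hears $g$ takes $\lambda_1$. Only the tokens left by the procedure on $O_1$ remain.
- If a node of $O_2$ does not hear $g$, the first speaker lies in $O_2$. All of $O_1$ then hears $g$ in the first round, so everyone who hears $g$ takes $\lambda_2$. Only the tokens left by the procedure on $O_2$ remain.

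***Part 3: r3) holds.*** Both pairs hold a contest in one round. If the record of a node shows that a link of the other pair was active in this round, the node knows that pair's winning token and takes it. Otherwise it takes its own selection.

If both pairs have an active link, only the two winning tokens remain. Suppose instead that $\{v,v'\}$ has none. By symmetry, assume that the speaker lies in $\{u,v\}$. Its chain to $v'$ must use the link $(u,u')$. Hence $u,u',v'$ all take the winning token of $\{u,u'\}$, and at most two tokens remain. The other pair is treated identically.

Each part uses at most two rounds beyond procedures on smaller sets. □

### B. Networks with a core

Fix a core $O$ with reduced graph $H$, and assume $T\geq6N^2\delta$. When attitudes are close, the signs of their quaternion inner products are mutually consistent. We will carry this consistency backward to time zero, where it leads to a contradiction. The use of very small communication steps resembles that in [16], and the underlying obstruction is of the type studied in [7].

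We begin with a normalization for $h=0$. If two nodes of $O$ are joined by opposite links but do not form a direct pair, one of these links has a longer realizing path. Delete that link. This preserves the roots, the gates, $H$ and the direct pairs, and it only removes signals. We may therefore assume that, **when $h=0$, opposite links within $O$ always form a direct pair.**

**The signals.** If $h>0$, choose an integer $m\geq1$ with $\tau=\delta/m\leq h$. If $h=0$, put $m=1$ and $\tau=\delta$. Divide time into *steps*, each consisting of three slots of length $\tau$. Links with non-root heads always have weight one and delay zero. They do not affect the roots.

In each step we make a *move*. This is a set of one, two or three links of $\mathscr G^{\mathrm r}$ with distinct heads, each active with weight one during one slot.

- If $h>0$, all its links use the first slot and have delay $\tau$.
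- If $h=0$, its links must contain no cycle. They are scheduled so that a link leaving a node precedes the link entering that node. Every acyclic set of at most three links can be so scheduled.

Inactive links have delay zero. In both cases, a link transmits only what its tail knew before the step. A nonempty subset of a move, with the same schedule, is a move.

Group the steps into periods of $m|\mathscr E^{\mathrm r}|$ steps. A link is *saturated* once it has been used $m$ times in the current period. If the saturated links form a QSC graph on $\mathscr N^{\mathrm r}$, all links of $\mathscr G^{\mathrm r}$ are allowed in the next move. Otherwise only unsaturated links are allowed.

By the end of each period the saturated links form a QSC graph. A period lasts $3\delta|\mathscr E^{\mathrm r}|\leq T/2$, so every infinite sequence of allowed moves gives an admissible signal.

Fix a finite subgroup $\Gamma\subset\mathbb S^3$ containing $-\mathbf 1$. A *history* $\eta$ of length $k$ consists of initial quaternions $x\in\Gamma^N$ and $k$ allowed moves. Write $M(\eta)$ for the links allowed next, and $\eta F$ for the extension by a move $F$.

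The *view* of a root $i$ is initially $x_i$. At each step it is extended by the link entering $i$, its slot, and the previous view of its tail, or by a blank if there is no such link. Under any protocol, the view determines the attitude trajectory of $i$ up to the end of the history, including the endpoint by continuity.

Call $M\subseteq\mathscr E^{\mathrm r}$ *blocking* if $\mathscr G^{\mathrm r}-M$ is not QSC. We need three observations.

- b1) Each $M(\eta)$ is blocking. A blocking set has at least two distinct heads, since it contains a link entering each source component of $\mathscr G^{\mathrm r}-M$.
- b2) If a blocking set $M$ has all its heads in $S\subseteq\mathscr N^{\mathrm r}$, no node reaches all of $S$ in $\mathscr G^{\mathrm r}-M$. Indeed, every other root is reachable from $S$ without using a link whose head is in $S$. In particular, if $S=O$, the edges of $H$ realizable without $M$ do not form a QSC graph.
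- b3) Suppose that $\eta,\eta'$ have the same length and the same views on $S$. Either each of $M(\eta),M(\eta')$ has a head outside $S$, or their intersection contains a blocking set with all heads in $S$.

To verify b3), suppose that all heads of $M(\eta)$ lie in $S$. If $S=\mathscr N^{\mathrm r}$, the two histories have the same moves. Otherwise $M(\eta)\ne\mathscr E^{\mathrm r}$, so its links are unsaturated. The views of their heads show that they are also unsaturated in $\eta'$. In either case $M(\eta)\subseteq M(\eta')$.

**Ties.** A strongly connected subgraph of $\mathscr G^{\mathrm r}$ is *live* if it contains at least three nodes of $O$, or if it is a cycle through two nodes of $O$. In the second case, its length must be at least three when $h=0$.

For $u,v\in O$, say that $u$ is *anchored to $v$ in $S$* if the subgraph induced by $S$ contains a path from $u$ to $v$ and a live subgraph through $v$. Being *tied in $S$* is the equivalence relation generated by anchoring in $S$.

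For $g\in O$, call a strong component of $H-g$ *terminal* if no edge of $H-g$ leaves it. Since r1) fails, a terminal component is neither a single node nor a direct pair. Realizing its edges therefore gives a live subgraph. For a component with two nodes, this uses the normalization above and the fact that the two realizing paths have disjoint interiors, their gates being different.

**Lemma 5.** *If all nodes of $X\subseteq\mathscr N^{\mathrm r}$ have the same gate $g$, then all nodes of $O\setminus X$ are tied in $\mathscr N^{\mathrm r}\setminus X$.*

*Proof.* Let $(p,q)$ be an edge of $H$ with $p\notin X$ and $q\neq g$. Its realizing paths avoid $X$. The node $q$ reaches a terminal component in $H-g$. Thus $p$ and $q$ are both anchored, in $\mathscr N^{\mathrm r}\setminus X$, to a node of that component. Such edges connect $O\setminus X$, because r2) fails and $g$ has an outgoing edge. □

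**Sign systems.** A *table* is a family $c_{uv}\in\{-1,1\}$, $u,v\in O$, satisfying

$$c_{uv}c_{vw}=c_{uw}. \tag{7}$$

Tables are symmetric and have diagonal entries one. Two tables that agree on two overlapping subsets of $O$ agree on their union.

A *sign system* of length $k$ assigns a table $c(\eta)$ to each history of length $k$, such that $c_{uv}(\eta)$ depends only on the views on $S$ whenever $u,v$ are tied in $S$. By Lemma 5,

$$\text{changing only the view of }z\text{ leaves the table unchanged on }O\setminus\{z\}. \tag{8}$$

For the next three lemmas, fix a sign system $c$ of length $k+1$. When a history $\eta$ of length $k$ is understood, write $M=M(\eta)$, and write $c(e),c(ee'),\dots$ for the tables after the moves $\{e\},\{e,e'\},\dots$. By (8), the slot of $e$ does not affect $c(e)$ away from its head.

**Lemma 6.** *If $e,e'\in M$ have heads $z,z'$, then $c(e)$ and $c(e')$ agree on $P=O\setminus\{z,z'\}$.*

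*Proof.* If $z=z'$, use (8). If $\{e,e'\}$ can be scheduled as a move, use (8) to compare both tables with $c(ee')$. It remains to treat opposite links with $h=0$.

The histories $\eta e$ and $\eta e'$ differ only in the views of $z,z'$. If one of these nodes is outside $O$, they have the same gate, and Lemma 5 applies. Hence assume that $\{z,z'\}$ is a direct pair.

Let $Y$ be the set of heads of $M\setminus\{e,e'\}$. A link $f$ in this set is opposite to neither $e$ nor $e'$. Comparing both tables with $c(f)$ shows that

$$c(e)\text{ and }c(e')\text{ agree on }P\setminus\{y\}\quad\text{for every }y\in Y. \tag{9}$$

This proves the claim if $Y\not\subseteq P$, or if $|Y|\geq2$ and $|P|\geq3$. Three cases remain, all with the heads of $M$ in $O$.

***Part 1: $Y=\varnothing$.*** By b2), $H-\{e,e'\}$ has two source components. Each is entered in $H$ by one of $e,e'$, so one contains $z$ and the other contains $z'$. No edge of $H$ enters their union, which is therefore $O$. The only edges between them are $e,e'$. Since $|O|\geq3$, condition r2) holds at $z$ or $z'$, a contradiction.

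***Part 2: $Y=\{y\}$.*** Delete from $H$ the edges $e,e'$ and all edges entering $y$. By b2), the set $A$ of nodes not reachable from $y$ in the remaining graph is nonempty. Only $e$ or $e'$ can enter $A$ in $H$. After exchanging names, we have $z\in A$ and $z'\notin A$, and $(z',z)$ is the only edge entering $A$.

Consequently, no node reachable from $y$ in $H-z'$ lies in $A$. A terminal component of $H-z'$ is among these reachable nodes. Thus $y$ is anchored in $\mathscr N^{\mathrm r}\setminus\{z,z'\}$ to some $p\in P\setminus\{y\}$. This gives $c_{yp}(e)=c_{yp}(e')$, and (9) completes the proof in this case.

***Part 3: $Y=P=\{y,y'\}$.*** Take $f,f'\in M$ with heads $y,y'$. By (7) and the cases already proved,

$$c_{yy'}(e)=c_{yz'}(f')c_{z'y'}(f),\qquad c_{yy'}(e')=c_{yz}(f')c_{zy'}(f).$$

The product of these signs is $c_{zz'}(f)c_{zz'}(f')$. It equals one if $f,f'$ are not opposite.

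If every such choice is opposite, $M$ consists of the four links of the direct pairs $\{z,z'\}$ and $\{y,y'\}$. By b2), $H-M$ has two source components. Since r1) fails for both pairs, every node has an incoming edge in $H-M$. Each source component therefore has exactly two nodes, one from each pair, and no edge of $H-M$ joins the components. This is r3), a contradiction. □

We also need one identity. Let $\{e,e'\}\subseteq M$ be a move with heads $z,z'\in O$, and let $o$ be a third node of $O$. By (8), $c_{z'o}(e')=c_{z'o}(ee')$ and $c_{oz}(e)=c_{oz}(ee')$. Together with (7), this gives

$$c_{zo}(e')c_{oz'}(e)=c_{zz'}(e)\,c_{zz'}(e')\,c_{zz'}(ee'). \tag{10}$$

**Lemma 7.** *There is a unique table $c'(\eta)$ that agrees with $c(e)$ away from the head of $e$, for every $e\in M$.*

*Proof.* If some $e\in M$ has its head outside $O$, take $c'=c(e)$ and use Lemma 6.

Otherwise choose $e,e'\in M$ with distinct heads $z,z'\in O$. Their tables agree on the nonempty set $O\setminus\{z,z'\}$. Hence a unique table $c'$ agrees with $c(e)$ on $O\setminus\{z\}$ and with $c(e')$ on $O\setminus\{z'\}$.

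Let $f\in M$ have head $y$. By Lemma 6, $c'$ agrees with $c(f)$ on $O\setminus\{y,z\}$ and on $O\setminus\{y,z'\}$. This suffices if $y\in\{z,z'\}$ or $|O|\geq4$. In the remaining case $O=\{z,z',y\}$, and we must prove

$$c_{zz'}(f)=c_{zy}(e')c_{yz'}(e). \tag{11}$$

By (8), each link in (11) may be replaced by another link of $M$ with the same head.

We can choose these three links to form a move. This is immediate for $h>0$. For $h=0$, the failure of r1) implies that $H$ is complete and has no direct pair. A cycle among the chosen links must therefore be a three-cycle on $O$. If $M$ contains another link, substituting it breaks the cycle. Otherwise $M$ is that three-cycle. The reverse cycle of $H$ is then realizable without $M$, contrary to b2).

Identity (10), with $o=y$, holds by the same argument when $f$ is added to every move in it. By (8), adding $f$ does not change its right side. Its left side becomes

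$$c_{zy}(fe')c_{yz'}(fe)=c_{zy}(f)c_{yz'}(f)=c_{zz'}(f).$$

This proves (11). □

**Lemma 8.** *The tables $c'(\eta)$ form a sign system of length $k$.*

*Proof.* Let $u$ be anchored to $v$ in $S$ through a live subgraph $Z$, and let $\eta,\eta'$ have the same views on $S$. By (7), it suffices to show that $c'_{uv}(\eta)=c'_{uv}(\eta')$.

Let $L$ consist of $Z$ and a path in $S$ from $u$ that ends on first meeting $Z$. Replace $S$ by the node set of $L$. If each history allows a link with head outside $S$, append these links. The views on $S$ remain equal, and Lemma 7 gives the claim.

By b3), we may therefore assume that a blocking set $M_0$, with all heads in $S$, is allowed after both histories. Appending the same move, made of links of $M_0$ in $L$, preserves equality of the views on $S$.

***Part 1: $u\in Z$.*** Here $L=Z$. Each source component of $\mathscr G^{\mathrm r}-M_0$ meets $Z$, and there are at least two. Since $Z$ is strongly connected, each is entered by a link of $Z$. Thus $Z$ contains $e,e'\in M_0$ with distinct heads $z,z'$.

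Appending $e$ shows that $c'(\eta)$ and $c'(\eta')$ agree on $(S\cap O)\setminus\{z\}$. Appending $e'$ gives agreement on $(S\cap O)\setminus\{z'\}$. These sets overlap and cover $S\cap O$, unless $S\cap O=\{z,z'\}$.

In that case $Z$ is a cycle, of length at least three if $h=0$, so $\{e,e'\}$ can be scheduled as a move. Lemma 7 and (10) give

$$c'_{zz'}=c_{zz'}(e)\,c_{zz'}(e')\,c_{zz'}(ee').$$

Each factor is the same for $\eta$ and $\eta'$.

***Part 2: $u\notin Z$.*** Since $u$ reaches all of $S$ in $L$, observation b2) gives a link $e\in M_0$ in $L$. Its head is not $u$. Choose a node $v'\in O$ on $Z$ different from this head. Then $c'_{uv'}=c_{uv'}(e)$ is the same for both histories. So is $c'_{v'v}$, by Part 1. Now use (7). □

### C. The criterion

**Theorem 2.** *Let $\mathscr G$ be any QSC digraph, let $h\geq0$, and let $T\geq6N^2\delta$. The following statements are equivalent.*

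*1) There is no core.*

*2) There are a frame-free protocol and constants $C,\mu>0$ such that*

$$D(t)\leq Ce^{-\mu t}D(0),\qquad t\geq0, \tag{12}$$

*for all initial attitudes and all admissible signals.*

*3) Some uniformly synchronizing protocol is unwinding-free.*

*4) Some uniformly synchronizing protocol is frame-free.*

*Proof.* Clearly 2) implies both 3) and 4).

*Sufficiency: 1) implies 2).* The bodies remain at rest while the roots apply Lemma 4, with their indices as tokens. In one further round, every non-root copies the token of a root that it hears. By time $t_0=(2N+1)W$, all bodies hold one of two tokens $\alpha\leq\beta$, where $\alpha=\beta$ if only one remains.

During $[t_0,t_0+1]$, a body with token $k$ rotates to $R_k(0)$ along a shortest geodesic, breaking ties in its own body frame. It then rests until $t_1=t_0+1+h$. Each body moves by at most $D(0)$, so $D(t)\leq3D(0)$ for $t\leq t_1$.

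From $t_1$ onward, apply (3) in the frame $R_\alpha(0)$, with quaternions in $\mathbb S^3_+$. This is a valid frame-free protocol. A body that has heard holders of two different tokens since $t_0$ knows the frame. For any other body, all initial data in its past for this last stage coincide, so (3) prescribes zero angular velocity.

The two initial quaternions are $\mathbf 1$ and some $\boldsymbol P\in\mathbb S^3_+$, with $\|\boldsymbol P-\mathbf 1\|\leq D(0)/2$. Lemma 2 applies with $\boldsymbol v=(\mathbf 1+\boldsymbol P)/\|\mathbf 1+\boldsymbol P\|$ and $\kappa=1/\sqrt2$. This proves (12).

*Necessity: each of 3) and 4) implies 1).* Suppose that $O$ is a core and that a protocol as in 3) or 4) exists. In case 3), choose an integer $n\geq1$ such that $D(0)\leq\pi/n$ implies $D(t)<\pi$ for all times and admissible signals. In case 4), take $n=1$. Let $\Gamma$ be generated by

$$\boldsymbol\zeta=\Big[\cos\frac{\pi}{2n},\ \sin\frac{\pi}{2n},\ 0,\ 0\Big]^{\mathrm T},\qquad\boldsymbol\zeta^{2n}=-\mathbf 1.$$

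**Step 1): A sign system at a late time.** Since $\Gamma^N$ is finite, there is $K$ such that $D(3\tau K)<\pi/2$ for every history of length $K$. Let $\boldsymbol Q_i(t)$ now denote the continuous inertial quaternion of $R_i(t)$ starting at $x_i$. Put

$$c_{uv}(\eta)=\operatorname{sgn}\big(\boldsymbol Q_u^{\mathrm T}(3\tau K)\boldsymbol Q_v(3\tau K)\big).$$

Any two of these quaternions are, up to sign, at an angle less than $\pi/4$. Hence (7) holds. Since $c_{uv}$ depends only on the views of $u$ and $v$, this is a sign system. It has the following properties.

- p1) Replacing $x_j$ by $-x_j$ reverses $c_{uv}$ if exactly one of $u,v$ equals $j$, and preserves it otherwise. Indeed, the physical trajectories do not change.
- p2) In case 3), all signs are positive whenever all $x_i$ lie in one set $\{\boldsymbol\zeta^l,\boldsymbol\zeta^{l+1}\}$. The inner products start positive and never vanish.
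- p3) In case 4), multiplying all $x_i$ on the left by the same element of $\Gamma$ preserves all signs.

**Step 2): Descent to time zero.** Apply Lemma 8 a total of $K$ times. By b1) and Lemma 7, each new off-diagonal entry has one of the forms

$$c'_{uv}(\eta)=c_{uv}(\eta e)\qquad\text{or}\qquad c'_{uv}(\eta)=c_{uo}(\eta e')\,c_{ov}(\eta e),$$

with choices independent of $x$. Both forms preserve p1)–p3). We obtain a sign system $c(x)$ of length zero with these properties.

**Step 3): The contradiction.** Fix distinct $u,v,o\in O$. At length zero the coordinates of $x$ can be changed one at a time, and those of non-roots enter no view. By (8), each entry of $c$ thus depends only on the quaternions at its two indices. Setting $x_o=\mathbf 1$ in (7) yields

$$c_{uv}(x)=\varphi(x_u)\psi(x_v),$$

where $\varphi,\psi:\Gamma\to\{-1,1\}$ are odd by p1).

In case 3), p2) gives

$$\varphi(\boldsymbol\zeta^l)\psi(\boldsymbol\zeta^l)=\varphi(\boldsymbol\zeta^{l+1})\psi(\boldsymbol\zeta^l)=1$$

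for every $l$. Thus $\varphi$ is constant, contradicting oddness.

In case 4), we have $\boldsymbol\zeta^2=-\mathbf 1$, and p3) gives

$$\varphi(\boldsymbol\zeta)\psi(\boldsymbol\zeta)=\varphi(\mathbf 1)\psi(\mathbf 1),\qquad \varphi(\boldsymbol\zeta)\psi(-\mathbf 1)=\varphi(\mathbf 1)\psi(\boldsymbol\zeta).$$

Multiplying these equations gives $\psi(-\mathbf 1)=\psi(\mathbf 1)$, again contradicting oddness. □

**Remark 3.** *The bound $T\geq6N^2\delta$ is used only for necessity. When $h=0$, the signals in that proof have dwell time $\delta$, which may be arbitrarily large if $T$ is enlarged accordingly. Necessity does not use (2), so it also applies to torque-controlled bodies starting from rest.*

**Remark 4.** *The criterion can be tested in polynomial time. Start with $O=\mathscr N^{\mathrm r}$. Delete $X$ in case r1), split $O$ in case r2), and accept a set in case r3) or when it has at most two nodes. A set to which none of these applies is a core. If all sets are accepted, the proof of Lemma 4 yields a protocol, so Theorem 2 excludes a core. At most $2N$ operations occur, and each requires only graph searches. For a single node, r1) is the flow-graph reduction of [17] with directions reversed.*

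## VI. Examples

Throughout this section, $T\geq6N^2\delta$.

*Case 1: One root lies on every cycle of $\mathscr G^{\mathrm r}$.* This includes every directed ring. Let $O$ be gated with $|O|\geq3$, and let $g$ be the gate of that root. A cycle of $H-g$ would give a cycle of $\mathscr G^{\mathrm r}$ avoiding the root. Hence $H-g$ is acyclic and has a node without outgoing edges, so r1) holds. Estimate (12) is therefore achievable for every $h\geq0$.

*Case 2: A directed ring with shortcuts.* Let $N\geq5$, with links $(i,i+1)$ and $(i,i+2)$ modulo $N$. Every node has two outgoing links, no links are opposite, and deleting a node does not disconnect the graph. Thus $\mathscr N$ is a core for every $h\geq0$. Even without delays, no uniformly synchronizing protocol is frame-free or unwinding-free. Additional available links make the problem harder because they admit additional signals.

*Case 3: Bidirectional available links.* Suppose that the reverse of every link is available, while the two directions switch independently. If $O$ is gated, every component outside $O$ has only one neighbor in $O$. Its reduced graph is therefore the induced subgraph. It follows that the gated sets with at least three nodes for which r2) fails are exactly the blocks with at least three nodes, that is, the maximal biconnected subgraphs of that size.

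For $h=0$, adjacent nodes of such a block form a direct pair. Condition r1) then holds only for a triangle, and r3) holds only for a four-cycle without chords. Thus (12) is achievable exactly when every block is an edge, a triangle or a four-cycle. In particular, if all links are available, it is achievable exactly when $N\leq3$. For any $h>0$, the triangles and four-cycles become cores as well.

Theorem 1 applies in all three cases. A core obstructs only uniformity in the signal.

## VII. Conclusions

Under uniformly quasi-strongly connected switching and bounded delays, the multiplicative-error control law can synchronize all initial attitudes without a common frame and without unwinding. For $T\geq6N^2\delta$, convergence uniform in the signal is compatible with either property exactly when the digraph of available links has no core. In that case both properties hold together with a global exponential estimate. The constructions are kinematic and assume exact measurements, distinct indices, a common clock and relayed data. Their robustness to measurement and clock errors is not addressed here.
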